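# Universality and Confinement in the Convergence Phase of the One-Dimensional Kohonen Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordered phase of the one-dimensional Kohonen algorithm is studied in the $2k$-neighbor setting, with a symmetric non-increasing neighborhood function. We show that for every such function with $k\ge1$ the mean differential equation is universal. Any smooth flow on a compact manifold occurs on an invariant manifold of ordered states, up to a small $C^1$ error and a change of time unit, if the number of neurons is large and a positive polynomial stimuli density is suitably chosen. These manifolds are not attracting, but they show that in general no strict Liapunov function exists. On the other hand, for every diffuse stimuli distribution with support $[0,1]$, at least $2k+2$ neurons and Robbins-Monro learning rates, the ordered weights are a.s. eventually confined to disjoint intervals.

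## 1. Introduction

Let us first recall the algorithm.

The neurons $1,\dots,N$ carry weights $X_i^n\in[0,1]$. The neighborhood function satisfies $1=\gamma_0\ge\gamma_1\ge\dots\ge\gamma_k>0$, $\gamma_d=0$ for $d>k$, and $\gamma_{-d}=\gamma_d$. We write $K:=k+1$. The stimuli $v_n$ are i.i.d. with a diffuse (atomless) distribution $P$ on $[0,1]$. If $i^*$ is the neuron whose weight is nearest to $v_n$, then

$$X_i^{n+1}=X_i^n+\epsilon_n\gamma_{i-i^*}(v_n-X_i^n),\qquad \epsilon_n\in(0,1).\tag{1}$$

The set $F^+:=\{0<x_1<\dots<x_N<1\}$ is absorbing. One distinguishes the self-organization phase, in which the weights become ordered, from the convergence phase which follows it. This paper concerns the second phase.

For $x$ in the closure $\bar F^+$ put $m_j:=(x_j+x_{j+1})/2$, with $m_j:=0$ for $j\le0$ and $m_j:=1$ for $j\ge N$. The winner $i^*(x,v)$ is the index $j$ of the cell $(m_{j-1},m_j]$ which contains $v$. For equal weights this agrees almost everywhere with the generalized winner of [16]. The mean differential equation (m.d.e.) is

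$$\dot x_i=h_i(x):=\sum_{j=1}^N\gamma_{i-j}\int_{m_{j-1}}^{m_j}(v-x_i)\,P(dv).\tag{2}$$

Convergence for uniform stimuli was proved in [6]. Sadeghi [15, 16] showed that (2) is cooperative and irreducible for positive continuous densities, and deduced a.s. convergence when the equilibrium is unique. Uniqueness holds under log-concavity assumptions [5]. For general smooth cooperative irreducible systems, with nondegenerate noise and rates such as $1/n$, the limit set of the algorithm is an equilibrium or an arc of equilibria [3, 4].

Two matters are left open in [16]. The first is the lack of a Liapunov function for (2), which is named there as the main obstacle. For $k=0$ the distortion is such a function [7]. With neighbors, $h$ is in general not a gradient [8], but this does not exclude a Liapunov function. The second is the asymptotic behavior when $P$ has no continuous density.

In section 2 we settle the first matter. For every neighborhood function with $k\ge1$, large networks with suitable polynomial densities reproduce any flow on a compact manifold, up to a small error, inside $F^+$. Periodic orbits occur for every $N\ge10k+11$. In section 3 we treat all diffuse $P$ with full support. For $N\ge2k+2$ and Robbins-Monro rates, the winner of each stimulus a.s. takes at most two values from some time on.

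Smale [17] proved that the class of all competitive systems, and by time reversal that of cooperative ones, contains arbitrary dynamics. His construction chooses the whole vector field. In (2) the coupling has a fixed range and only one function of one variable is free. Realization on slow manifolds follows Poláčik [14] and Vakulenko [19], the latter for neural networks with adjustable connections. Section 3 combines comparison with a shifted configuration, familiar from monotone recurrence relations [1], with chain arguments in the manner of [2, 11].

## 2. Universality

### 2.1. The Realization Definition

Throughout this section we fix $k\ge1$, the neighborhood function, a compact smooth manifold $\mathcal M$ without boundary, a smooth vector field $Z$ on $\mathcal M$, and $\delta>0$.

A compact invariant manifold $\Sigma$ is *2-normally hyperbolic* if along it there is a continuous invariant splitting $T\Sigma\oplus E^s\oplus E^u$ with the following property. The contraction on $E^s$ and the expansion on $E^u$ exponentially dominate the $j$-th powers, $0\le j\le2$, of those on $T\Sigma$.

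**DEFINITION.** A smooth vector field $Y$ *realizes* $Z$ if there are a $C^2$ embedding $\iota$ of $\mathcal M$ and a number $\kappa>0$ such that $\iota(\mathcal M)$ is invariant and 2-normally hyperbolic for $Y$, and $\|\kappa\,\iota^*Y-Z\|_{C^1}<\delta$.

Under a $C^2$-small change of $Y$ near such a manifold, the manifold persists, moves little in $C^2$, and remains 2-normally hyperbolic [12, Theorem 4.1]. Hence realization is an open property. It is also unaffected by affine changes of variables and by changes of the time unit. For the last reason we may allow $P$ to have any finite mass.

**Lemma 1.** *Suppose $0$ is a semisimple eigenvalue of the matrix $A$ and its only eigenvalue on the imaginary axis. Let $\Pi$ be the projection onto $\ker A$ along the range of $A$, and let $G$ be smooth. If the reduced equation $\dot\xi=\Pi G(\xi,0)$ on $\ker A$ realizes $Z$, then so does $\dot\xi=A\xi+\eta G(\xi,\eta)$ for small $\eta>0$.*

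**Proof.** By Fenichel's theorem [9, Theorem 9.1], a large ball of $\ker A$ continues to a locally invariant graph of any prescribed finite smoothness. The field on this graph, divided by $\eta$, tends in $C^2$ to the reduced field, and so it realizes $Z$. The rates along the graph are $O(\eta)$, while the transverse rates stay away from zero. Thus the manifold is 2-normally hyperbolic in the whole space. □

We shall compute reduced equations by applying the left null vectors of $A$ to $G(\xi,0)$.

### 2.2. Reduction to a Chain of Filters

Put $R_i(x):=\sum_j\gamma_{i-j}P((m_{j-1},m_j])$. A pair $(x,R)$ is called *admissible* if it is a limit of pairs $(x',R(x'))$, where $x'\in F^+$ is an equilibrium of (2) for some smooth positive density. With it we associate the system

$$\dot\xi_i=-R_i\xi_i+\sum_{j=1}^{N-1}w_{ij}\,f_j\Big(\frac{\xi_j+\xi_{j+1}}2\Big),\qquad w_{ij}:=(\gamma_{i-j}-\gamma_{i-j-1})(m_j-x_i).\tag{3}$$

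All $w_{ij}$ are non-negative, and they vanish unless $j-k\le i\le j+K$. We say that *channel* $j$ reads the neurons $j,j+1$ and feeds the neurons $j-k,\dots,j+K$. Note that

$$\begin{gathered}w_{j-k,j}=\gamma_k(m_j-x_{j-k}),\qquad w_{j+K,j}=\gamma_k(x_{j+K}-m_j),\\ w_{jj}=w_{j+1,j}=\tfrac12(1-\gamma_1)(x_{j+1}-x_j).\end{gathered}\tag{4}$$

**Lemma 2.** *Suppose (3) realizes $Z$ for an admissible pair and smooth non-decreasing $f_j$. Then (2) realizes $Z$ in $F^+$ for a polynomial density which is positive on $[0,1]$.*

**Proof.** By openness we may assume that $f_j'>0$, that $x\in F^+$ is an equilibrium for a smooth positive density $p$, and that $R=R(x)$. Change $f_j$ outside a large interval, keeping $f_j'>0$, so that $\chi_j(t):=f_j(t)-p(m_j)t$ has compact support. For small $\tau>0$ the density

$$p_\tau(v):=p(v)+\sum_j\chi_j'\big((v-m_j)/\tau\big)$$

is positive. Let $h^\tau$ be its mean field. Summation by parts in (2) gives

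$$h_i=\sum_{j=1}^{N-1}(\gamma_{i-j}-\gamma_{i-j-1})\int_0^{m_j}(v-x_i)\,dP+\gamma_{i-N}\int_0^1(v-x_i)\,dP.$$

Moreover

$$\int_0^{m_j+\tau t}(v-x_i-\tau\xi_i)\,p_\tau\,dv=\int_0^{m_j}(v-x_i-\tau\xi_i)\,p\,dv+\tau(m_j-x_i)f_j(t)+O(\tau^2),$$

locally uniformly with all derivatives in $(t,\xi_i)$. Replacing $p$ by $p_\tau$ changes the integral over $[0,1]$ by $O(\tau^2)$.

Since $h(x)=0$, the field $\tau^{-1}h^\tau(x+\tau\xi)$ tends to (3) in $C^2$ on compact sets. So it realizes $Z$ for small $\tau$. Fix such a $\tau$, approximate $p_\tau$ in $C^2$ by a polynomial, and normalize. □

Next we need admissible pairs. Call the neurons $1,1+K,1+2K,\dots$ *anchors*. Give them arbitrary masses $P_0,P_1,\dots>0$ and positions $0<c_0<c_1<\dots<1$. For the $d$-th neuron after anchor number $l$, $0\le d\le k$, put

$$R_i:=\gamma_dP_l+\gamma_{K-d}P_{l+1},\qquad x_i:=(\gamma_dP_lc_l+\gamma_{K-d}P_{l+1}c_{l+1})/R_i,\tag{5}$$

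where $P_{l+1}:=0$ after the last anchor. In particular an anchor has $R_i=P_l$ and $x_i=c_l$.

**Lemma 3.** *If $N\ge2k+1$, the pair (5) is admissible.*

**Proof.** Suppose first that $N$ is an anchor. The sequence $x$ is non-decreasing, and $c_l$ is interior to the cell of its anchor. Put a narrow symmetric smooth bump of mass $P_l$ at each $c_l$, and add a constant density $t>0$.

Let $B$ be the intersection of $\bar F^+$ with a small closed cube around $x$. On $B$ the bumps stay in their cells, so that $h_i(x')=-R_i(x_i'-x_i)+O(t)$. The map $x'\mapsto x'+h(x')/P([0,1])$ is an average of updates (1) with $\epsilon=1$, and hence it preserves $\bar F^+$. For small $t$ it therefore maps $B$ into itself.

Brouwer's theorem gives an equilibrium within $O(t)$ of $x$. For a positive density and $N\ge2k+1$, all equilibria in $\bar F^+$ lie in $F^+$ [16, Lemma 4]. Now let $t\to0$.

If $N$ is not an anchor, assign to cell $N$ one more small mass, placed to the right of the last anchor, and include it in the weighted means (5). These remain non-decreasing, and every mass is interior to its cell. Apply the same argument and let the additional mass tend to zero. □

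We now consider the following system in the variables $y_0,\dots,y_M$ and $a_j,b_j$, $1\le j\le M$:

$$\begin{aligned}\dot y_j&=\varphi_j(y_j)+c\,(V_j+U_{j+1}),\\ \dot a_j&=-\beta_ja_j+c'(U_j+V_j),\\ \dot b_j&=-\alpha_jb_j+c'(U_j+V_j).\end{aligned}\tag{6}$$

Here $U_j:=q(y_{j-1}+a_j)$, $V_j:=q(y_j+b_j)$, and $V_0=U_{M+1}=0$.

**Lemma 4.** *Let $M\ge1$ and $N\ge(8M+2)K+1$. There are $c,c'>0$ with the following property. If (6) realizes $Z$ for some smooth $\varphi_j$ and positive $\alpha_j,\beta_j,q$, then the hypothesis of Lemma 2 holds.*

**Proof.** *Step 1: the anchors.* Arrange the first $8M+3$ anchors in groups of three, called $S_0,T_1,S_1,\dots,T_M,S_M$, with a single *light* anchor between consecutive groups. All anchors except the light ones have mass $1$ and are equally spaced, with spacing $\ell$.

The light anchors to the left and right of $T_j$ have masses $\eta\beta_j$ and $\eta\alpha_j$. Each lies at distance $\theta\in(0,\ell)$ from the nearest anchor of $T_j$. The pair (5) is smooth in $\eta$ up to $\eta=0$. At $\eta=0$ the $k$ neurons between a group and a light anchor sit on the outer anchor of that group, and $R_i>0$ except at the light anchors.

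*Step 2: the groups.* For each group use local labels in which its anchors are $0,K,2K$. The adjacent light anchors are then $-K$ and $3K$. We assign channels as follows.

| group | channels | neurons read | neurons fed |
|---|---|---|---|
| $S_j$ | $0,\dots,2K-1$ | $0,\dots,2K$ | $-k,\dots,3K-1$ |
| $T_j$ | $-1,\dots,2K$ | $-1,\dots,2K+1$ | $-K,\dots,3K$ |

Let $\eta=0$, and put $f(t)=gt$ on the channels of a group. The neurons which it reads obey a linear system with matrix $A(g)=-\operatorname{diag}R+gB$, where $B\ge0$. This matrix does not depend on $j$ or $\theta$, and it commutes with the reflection of the group.

The matrix $B$ is irreducible. Indeed, no $K+1$ consecutive neurons among $-k,\dots,2K+k$ coincide. By (4), channel $i$ therefore feeds $i-k$ and $i+K$ with positive weight whenever the group reads these neurons. Every neuron read is fed in this way, and channel $i$ acts on those of the channels $i\pm k$, $i\pm K$ which belong to the group. There are at least $2k+1$ channels, so $i$ and $i+1$ are joined in both directions through $i+K$ or $i-k$.

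By the Perron-Frobenius theorem there is a gain, $g_S$ or $g_T$ according to the type of group, at which $0$ is a simple eigenvalue and all others have negative real part. The right and left null vectors $r,l$ are positive and symmetric under reflection.

For $S_j$ we use the gain $g_S$. For $T_j$ we use $g_T+\lambda\theta$, where $\lambda\ne0$ will be fixed below. For small $\theta$ the matrix $A_\theta:=A(g_T+\lambda\theta)$ has no eigenvalue on the imaginary axis, and

$$\theta A_\theta^{-1}\longrightarrow\frac{r\,l^{\mathsf T}}{\lambda\;l^{\mathsf T}Br}\qquad(\theta\to0).\tag{7}$$

*Step 3: the small terms.* Add a term $\eta\tilde\varphi_j(t)$ to channel $0$ of $S_j$, with $\tilde\varphi_j$ smooth and compactly supported. Between each light anchor and its neighbor on the side of the $S$-group, put $f(t)=2\eta qt$; call these the *connecting* channels. On all remaining channels put $f=0$. For small $\eta$ all the $f$ are non-decreasing.

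System (3) now has the form of Lemma 1. At $\eta=0$ its matrix is block triangular:

- the neurons read by each group form a closed system;
- a light anchor is undamped and is driven only by the adjacent $T$-group;
- every other neuron is damped and acts on nothing.

The kernel is spanned by the $2M$ light coordinates and by one Perron vector for each $S_j$, extended to the neurons which $S_j$ feeds. Its dimension equals the multiplicity of $0$, and no other eigenvalue is imaginary.

Let $a_j,b_j$ be the light coordinates to the left and right of $T_j$. Normalize the amplitude $y_j$ of $S_j$ so that its neurons adjacent to light anchors, namely $-k$ and $3K-1$, are displaced by $y_j$. This is possible by (4) and symmetry. On the kernel, the connecting channels beside $T_j$ then have outputs $\eta U_j$ and $\eta V_j$.

*Step 4: the reduced equation.* Among the neurons read by $S_j$, the connecting channels feed only $0$ and $2K$, with weight $\gamma_k(\ell-\theta)/2$. The left Perron vector of $S_j$ thus gives the first line of (6), with a constant $c_\theta$ which tends to some $c>0$ as $\theta\to0$. The nonlinear term is $\tilde\varphi_j$, up to fixed positive factors in its argument and its value. It can be made equal to $\varphi_j$ on any given compact set.

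Let $\xi_T$ be the vector of neurons read by $T_j$. At $\eta=0$ the left light anchor satisfies $\dot a_j=\theta\,e_L^{\mathsf T}\xi_T$, where by (4)

$$e_L^{\mathsf T}\xi_T=\gamma_k(g_T+\lambda\theta)(\xi_{-1}+\xi_0)/2.$$

So $a_j-\theta e_L^{\mathsf T}A_\theta^{-1}\xi_T$ is a left null vector, and there is a reflected one for $b_j$.

The left connecting channel feeds its light anchor with weight $(1-\gamma_1)(\ell-\theta)/2$. Among the coordinates of $\xi_T$ it feeds only $-1$, with weight $\gamma_k(\ell+\theta)/2$. The right one behaves symmetrically. Since $\xi_T=0$ on the kernel, we obtain

$$\binom{\dot a_j}{\dot b_j}=-\binom{\beta_ja_j}{\alpha_jb_j}+D_\theta\binom{U_j}{V_j}.$$

By (7) and symmetry there is $c_*>0$, independent of $\lambda$, such that

$$D_\theta\longrightarrow\frac{(1-\gamma_1)\ell}2\begin{pmatrix}1&0\\0&1\end{pmatrix}-\frac{c_*}\lambda\begin{pmatrix}1&1\\1&1\end{pmatrix}\qquad(\theta\to0).$$

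If $\gamma_1=1$, take $\lambda=-c_*$. Otherwise take $c_*/\lambda=(1-\gamma_1)\ell/4$. In both cases the limit is $c'\begin{pmatrix}1&\sigma\\\sigma&1\end{pmatrix}$ with $c'>0$ and $\sigma=\pm1$. Multiplying $y_j,b_j,a_{j+1}$ by $\sigma^j$ turns $\sigma$ into $1$, and otherwise only changes the arbitrary functions $\varphi_j$.

Thus the reduced equation tends to (6) as $\theta\to0$, and it realizes $Z$ for small $\theta$. Fix such a $\theta$ and apply Lemmas 1 and 3. □

**Lemma 5.** *Put $\mu_j:=1/c+1/c'$ for $j<M$, and $\mu_M:=1/c$. Suppose the chain*

$$\dot y_j+\alpha_jy_j=\dot y_{j-1}+\beta_jy_{j-1}\quad(1\le j\le M),\qquad \sum_{j=0}^M\mu_j\dot y_j=\sum_{j=0}^M\psi_j(y_j)\tag{8}$$

*realizes $Z$ for some smooth $\psi_j$ and positive $\alpha_j,\beta_j$. Then so does (6), for suitable $\varphi_j$ and large $q$.*

**Proof.** Divide (6) by $q$ and put $\eta=1/q$. The matrix of Lemma 1 is a product $EC$. Here $C$ sends the state to $(y_{j-1}+a_j,\ y_j+b_j)_j$, and $E$ sends $(U,V)$ to the terms of (6) which contain $U$ and $V$. The matrix $CE$ is symmetric, with quadratic form

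$$c\sum_{j=0}^M(V_j+U_{j+1})^2+c'\sum_{j=1}^M(U_j+V_j)^2 .$$

If this vanishes, then successively $U_1=V_1=U_2=\dots=0$. So $CE$ is positive definite and Lemma 1 applies.

The kernel is given by $a_j=-y_{j-1}$, $b_j=-y_j$. The left null vectors are $b_j-a_j$ and $\sum y_j/c-\sum a_j/c'$. They yield (8), with

$$\sum\psi_j(y_j)=\frac1c\sum\varphi_j(y_j)-\frac1{c'}\sum\beta_jy_{j-1}.$$

The $\varphi_j$ can be chosen to give any $\psi_j$. □

### 2.3. Proof of Universality

It remains to show that the chains (8) are universal. We pass through the scalar equations

$$z^{(n)}=\Phi(z,\dot z,\dots,z^{(n-1)}),\qquad n\ge2,\tag{9}$$

regarded as vector fields on $\mathbb R^n$.

**Lemma 6.** *Suppose (9) realizes $Z$ for a polynomial $\Phi$. Then there are $M$ and $\alpha_j,\beta_j>0$ such that, for any positive $\mu_j$, the chain (8) realizes $Z$ for suitable polynomials $\psi_j$.*

**Proof.** Fix a large $\Lambda$. To $\rho\in(\Lambda,\infty)^{n-1}$ associate the polynomial $\pi_\rho(s):=\prod_i(s+\rho_i)$ and the linear form $L_\rho:=\pi_\rho(d/dt)z$ on $\mathbb R^n$.

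The multiples of these forms fill a set with non-empty interior. Hence the powers $L_\rho^{\,d}$ span the homogeneous polynomials of degree $d$. Indeed, a functional which annihilates them all defines a polynomial in $L$ vanishing on an open set.

Choose $\rho^0,\dots,\rho^M$ such that the powers of the forms $L_j:=L_{\rho^j}$ span all polynomials of degree at most $\max(1,\deg\Phi)$. By inserting intermediate points we may assume that $\rho^j$ arises from $\rho^{j-1}$ by changing one coordinate, say from $\alpha_j$ to $\beta_j$. Then

$$(s+\alpha_j)\,\pi_{\rho^j}(s)=(s+\beta_j)\,\pi_{\rho^{j-1}}(s).$$

For a solution of (9), the functions $y_j:=L_j$ therefore satisfy the first $M$ equations of (8). Furthermore $\sum\mu_j\dot y_j$ equals $(\sum\mu_j)\Phi$ plus a linear form, so it can be written as $\sum\psi_j(L_j)$. With these $\psi_j$, the injective linear map $(L_0,\dots,L_M)$ conjugates (9) to the restriction of (8) to a subspace $H$.

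The field (8) has the form $Qy+\psi(y)\mathbf 1$. Here $\psi$ is scalar, $\mathbf 1=(1,\dots,1)$, and $Q$ is triangular with diagonal $0,-\alpha_1,\dots,-\alpha_M$. Since the $\pi_\rho$ are monic, $\mathbf 1\in H$, and hence $QH\subset H$. The null vector $(\pi_{\rho^j}(0))_j$ of $Q$ also lies in $H$.

So the induced flow on $\mathbb R^{M+1}/H$ is linear, with eigenvalues below $-\Lambda$. The rates within $H$ are those of (9) and do not depend on $\Lambda$. For large $\Lambda$ the invariant manifold is therefore 2-normally hyperbolic in $\mathbb R^{M+1}$. □

**Lemma 7.** *Equation (9) realizes $Z$ for some $n$ and some polynomial $\Phi$.*

**Proof.** We may assume $\dim\mathcal M\ge1$; put $n=2\dim\mathcal M+1$. By Takens' theorem [18, Theorem 3], for a generic pair consisting of a vector field $Z'$ and a function $z$ on $\mathcal M$, the map $(z,Z'z,\dots,Z'^{\,n-1}z)$ is an embedding.

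Take such a smooth pair with $\|Z'-Z\|_{C^1}<\delta$, and let $\Sigma$ be the image. Extend $Z'^{\,n}z$ from $\Sigma$ to a smooth function $\Phi_0$. With $\Phi=\Phi_0$, the manifold $\Sigma$ is invariant for (9) and carries the flow of $Z'$.

We make $\Sigma$ attracting by the weighted Gramian feedback of control theory (see [13]). Let $e$ be the last unit vector. Linearize (9) along the orbit of $x\in\Sigma$ and add a control $u(t)e$. After a change of control this is the system $z^{(n)}=u$, so it is controllable on $[0,1]$.

Let $e_t\in\mathbb R^n/T_x\Sigma$ be the class of $e$ at time $t$, pulled back to $x$ by the linearized flow. By controllability the $e_t$, $0<t<1$, span this normal space. With $\omega(t):=(1-t)\exp(-2\Lambda t)$, the tensor

$$W(x):=\int_0^1\omega(t)\,e_te_t^{\mathsf T}\,dt$$

is therefore positive definite, and it is smooth in $x$.

Using a tubular neighborhood, add to $\Phi_0$ a smooth function which vanishes on $\Sigma$ and has differential $\zeta\mapsto-e_0^{\mathsf T}W^{-1}\zeta$ there. The flow on $\Sigma$ is unchanged. Identify the normal spaces along an orbit by the old linearized flow. Since $\omega(0)=1$, $\omega(1)=0$ and $-\omega'\ge2\Lambda\omega$, we have

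$$\dot\zeta=-e_te_t^{\mathsf T}W^{-1}\zeta,\qquad \dot W\ge-e_te_t^{\mathsf T}+2\Lambda W.$$

It follows that

$$\frac d{dt}\,\zeta^{\mathsf T}W^{-1}\zeta\le-2\Lambda\,\zeta^{\mathsf T}W^{-1}\zeta .$$

Thus normal vectors contract at rate $\Lambda$. For large $\Lambda$ the manifold $\Sigma$ is 2-normally hyperbolic, so (9) realizes $Z$. By openness we may replace the right-hand side by a polynomial. □

**Theorem 1.** *Let $k\ge1$ and $1=\gamma_0\ge\dots\ge\gamma_k>0$. Let $Z$ be a smooth vector field on a compact manifold $\mathcal M$ without boundary, and let $\delta>0$. For every sufficiently large $N$ there are a polynomial probability density, positive on $[0,1]$, a $C^2$ embedding $\iota:\mathcal M\to F^+$, and $\kappa>0$ such that*

*(i) $\iota(\mathcal M)$ is a normally hyperbolic invariant manifold of the m.d.e. (2);*

*(ii) $\|\kappa\,\iota^*h-Z\|_{C^1}<\delta$.*

**Proof.** Lemmas 7 and 6 determine $M$, $\alpha_j$ and $\beta_j$. Let $N\ge(8M+2)K+1$. Take $c,c'$ from Lemma 4 and $\mu_j$ from Lemma 5. By Lemma 6 the chain (8) realizes $Z$. Lemmas 5, 4 and 2 pass this property to (6), (3) and (2) in turn. □

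By a *strict Liapunov function* we mean a real function on $F^+$ which decreases strictly along all non-constant solutions.

**Corollary 1.** *Fix any neighborhood function as in Theorem 1.*

*(i) For every $N\ge10k+11$ there is a positive polynomial density for which (2) has a hyperbolic periodic orbit in $F^+$. For this density, and all continuous densities uniformly close to it, no strict Liapunov function exists. In particular (2) is not a gradient system in any Riemannian metric.*

*(ii) For every sufficiently large $N$ there is a positive polynomial density for which (2) has a compact invariant set in $F^+$ with infinitely many periodic orbits and positive topological entropy.*

**Proof.** (i) Take $M=1$, $\alpha_1=1$, $\beta_1=2$, and write $y_0=\dot z+z$, $y_1=\dot z+2z$. For suitable $\psi_0,\psi_1$ the chain (8) becomes

$$\ddot z=-z+\nu(y_0-y_0^3).$$

The averaged equation for the amplitude $r$ is $\dot r=\nu(r/2-3r^3/4)$, which has a simple positive zero. So for small $\nu>0$ there is a hyperbolic periodic orbit. Apply Lemmas 5, 4 and 2 with $\mathcal M$ this orbit. A uniformly small change of the density changes $h$ little in $C^1$, so the orbit persists.

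(ii) Apply Theorem 1 to the geodesic flow of a compact hyperbolic surface, which is structurally stable. □

Hence (2) has a strict Liapunov function for all $N$ and all positive smooth densities if and only if $k=0$. For Kohonen's original two-neighbor rule, 21 neurons are enough for a counterexample.

The manifolds constructed here have unstable normal directions, and a cooperative irreducible system has no attracting periodic orbit [10]. Theorem 1 thus concerns the m.d.e.; it does not say that the random sequence $X^n$ follows these motions forever.

## 3. Almost Sure Confinement

The motions of section 2 take place close to a fixed configuration. We now show that persistent motion can never carry a neuron to a place which its neighbor keeps visiting.

In this section $k\ge0$, and $P$ is any diffuse probability with support $[0,1]$. Then $h$ is continuous on $\bar F^+$, but solutions of (2) need not be unique. For $x,y\in\bar F^+$ put

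$$d_i:=y_{i+1}-x_i\quad(1\le i\le N-1),\qquad \Delta(x,y):=\min_id_i .$$

**Lemma 8.** *If $\Delta(x,y)\ge0$, then $h_{i+1}(y)-h_i(x)\ge-d_i$. If moreover $d_i=0$ and equality holds, then*

$$m_{i+k}(x)=m_{i+K}(y),\qquad m_{i-K}(x)=m_{i-k}(y).\tag{10}$$

**Proof.** We have $m_j(x)\le m_{j+1}(y)$ for all $j$. Hence for $v\in(0,1]$ the indices $j:=i^*(x,v)$ and $j':=i^*(y,v)-1$ satisfy $j'\le j$. The difference to be estimated is the $P$-integral of

$$I(v):=\gamma_{i-j'}(v-y_{i+1})-\gamma_{i-j}(v-x_i).$$

There are three cases.

- If $v>y_{i+1}$, then $i\le j'\le j$, so $\gamma_{i-j'}\ge\gamma_{i-j}$ and $I\ge-\gamma_{i-j}d_i$.
- If $v\le x_i$, then $j'\le j\le i$, so $\gamma_{i-j}\ge\gamma_{i-j'}$ and $I\ge-\gamma_{i-j'}d_i$.
- Otherwise $I\ge-(y_{i+1}-v)-(v-x_i)=-d_i$.

This proves the inequality.

If $d_i=0$, then $I=|\gamma_{i-j'}-\gamma_{i-j}|\,|v-x_i|$. The two coefficients are positive exactly on $(m_{i-k}(y),m_{i+K}(y)]$ and $(m_{i-K}(x),m_{i+k}(x)]$. The point $x_i$ lies between the endpoints of each interval. Since $P$ has full support, $\int I\,dP=0$ forces (10). □

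**Lemma 9.** *Suppose $N\ge2k+2$. There is $c>0$ such that any two solutions $x,y:[0,1]\to\bar F^+$ of (2) with $\Delta(x(0),y(0))>0$, or with $x\equiv y$, satisfy $\Delta(x(1),y(1))\ge c$.*

**Proof.** By Lemma 8, each $e^td_i(t)$ is non-decreasing as long as $\Delta\ge0$. So in both cases $\Delta\ge0$ on $[0,1]$. The pairs of solutions with this last property form a compact set. It is thus enough to show that $\Delta(x(1),y(1))>0$ for each of them.

Suppose $J:=\{i\mid d_i(1)=0\}$ is not empty. For $i\in J$ we have $d_i\equiv0$, so (10) holds at $t=1$. For $1\le j\le N-2$ we have $m_{j+1}(y)-m_j(x)=(d_j+d_{j+1})/2$. This gives two rules for $i\in J$:

- if $i>K$, then $i-K$ and $i-k$ belong to $J$;
- if $i+K\le N-1$, then $i+K\in J$.

By the first rule $J$ contains some $i\le K$. If $i<K$, then $i+K\in J$, and hence $i+1\in J$. Therefore $K\in J$, and (10) gives $m_1(y(1))=0$.

Let $l$ be the last index with $y_l(1)=0$. Since $\dot y_l\ge-y_l$, we have $y_l\equiv0$. But $m_l(y(1))>0$, so

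$$h_l(y(1))\ge\int_0^{m_l}v\,P(dv)>0 .$$

This is a contradiction. □

**Theorem 2.** *Assume the following:*

*(i) $\sum\epsilon_n=\infty$ and $\sum\epsilon_n^2<\infty$;*

*(ii) $P$ is diffuse and $\operatorname{supp}P=[0,1]$;*

*(iii) $N\ge2k+2$ and $X^0\in F^+$.*

*Then there is $c>0$, depending only on $P$, $N$ and the neighborhood function, such that with probability 1*

$$\limsup_nX_i^n+c\le\liminf_nX_{i+1}^n,\qquad 1\le i\le N-1 .$$

*In particular, after a random time which does not depend on $v$, the winner $i^*(X^n,v)$ of each stimulus $v$ takes at most two consecutive values. The same conclusions hold for every solution of (2) in $\bar F^+$.*

**Proof.** Let $X(t)$ interpolate the $X^n$ linearly at the times $\epsilon_0+\dots+\epsilon_{n-1}$. It is 1-Lipschitz in the maximum norm. By (i), the martingale $\sum(X^{n+1}-X^n-\epsilon_nh(X^n))$ converges a.s. On this event, every uniform limit on $[0,1]$ of $X(t+\cdot)$, $t\to\infty$, solves (2). We use only these two properties of $X$, and solutions of (2) have them too.

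Take $c$ from Lemma 9. Each limit point $x$ of $X$ is the value at time $1$ of a solution, so $\Delta(x,x)\ge c$.

Fix $0<\delta<c/4$. Call $(u,u')$ a *link* if some solution starts within $\delta$ of $u$ and is within $\delta$ of $u'$ at time $1$. For two links $(u,u')$ and $(w,w')$, Lemma 9 gives

$$\Delta(u,w)>2\delta\ \Longrightarrow\ \Delta(u',w')\ge c-2\delta>2\delta .\tag{11}$$

By the Arzelà-Ascoli theorem, for all large $t$ the path $X(t+\cdot)$ is within $\delta/3$ of a solution on $[0,1]$. For such $t$, and for $|t'-t-1|\le\delta/3$, any two points within $\delta/3$ of $X(t)$ and $X(t')$ respectively form a link.

Let $x,y$ be limit points, and let $n_0\ge1$ be an integer. Choose a large $t$ with $X(t)$ within $\delta/3$ of $x$. Then choose $t'$ with $X(t')$ within $\delta/3$ of $y$. If $t'$ is large enough, $[t,t']$ splits into a multiple of $n_0$ equal parts, each of length within $\delta/3$ of $1$. Thus $x$ is joined to $y$ by a chain whose number of links is a multiple of $n_0$.

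Apply this first with $y=x$, which gives a closed chain through $x$. Let $n_0$ be its number of links, and take a chain from $x$ to $y$ as above. Follow this chain in the second argument of $\Delta$, while going repeatedly around the closed chain in the first. We start from $\Delta(x,x)\ge c$, and (11) yields $\Delta(x,y)\ge c-2\delta$.

Letting $\delta\to0$, we get $x_i+c\le y_{i+1}$ for all limit points $x,y$. This is the stated inequality. It follows that the midpoints $m_j(X^n)$ eventually stay in disjoint intervals, which gives the assertion on the winner. □

Theorem 2 does not assert that $X^n$ converges to a point. It shows that the learned map settles to within one neuron, without a density and without a unique equilibrium. For the m.d.e., Corollary 1 shows that confinement cannot be replaced by convergence, even for polynomial densities.

Some questions remain. The densities of section 2 have many modes, and we do not know whether (2) can oscillate for a unimodal density. The bound $10k+11$ is unlikely to be the smallest possible. Finally, our construction uses the finite range of the neighborhood function, so it does not cover an untruncated Gaussian.
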